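\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Vl}{V_{\mathrm{loc}}}
\newcommand{\CRB}{\mathrm{CRB}}
\newcommand{\Cc}{C_c^{\infty}}

\begin{document}
\title{Barankin bounds for single-source DoA estimation in $K$-distributed noise: a sharp collapse threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far the Cram\'er-Rao bound (CRB) for direction of arrival estimation in $K$-distributed noise can be improved. The setting is one source with unknown nonzero waveform samples, an unambiguous array of $M\ge2$ sensors, $T$ snapshots, and noise of known shape $\nu$ and known covariance. Let $\nu_c=(M-1)/2-1/(4T)$. For $\nu\le\nu_c$, we prove that the infimum of the variance at a given parameter, over unbiased estimators with locally bounded variance, is exactly a Bhattacharyya bound of order $\lceil\nu\rceil-1$. The CRB, read as zero when the Fisher information is infinite, is the greatest lower bound for this class if and only if $\nu\le\min(2,\nu_c)$. In that range no Barankin-type bound exceeds it, at any signal to noise ratio. Over all unbiased estimators, the infimum is zero if and only if $\nu\le\nu_c$, so the CRB fails for $1<\nu\le\nu_c$ although the information is finite. For $\nu>M/2$, no unbiased estimator has finite variance. We also show that, for $\nu<M/2$, one noise-only snapshot makes exactly unbiased estimation possible with unknown covariance. With $T$ such snapshots, the thresholds $\nu_c$ and $M/2$ are unchanged.
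\end{abstract}

\section{Problem statement}

The Cram\'er-Rao bound (CRB) is the usual benchmark for direction of arrival (DoA) estimation, but it uses unbiasedness only to first order at the true parameter. Higher derivatives give the bounds of Bhattacharyya \cite{Bhat}, and unbiasedness on the whole parameter set gives the greatest lower bound, studied by Barankin \cite{Bar}. The latter is seldom known. Many approximations from below have been developed \cite{CR,MS,Abel,Chau,TT}, and their departure from the CRB at low signal to noise ratio (SNR) is commonly used to predict the threshold region.

For impulsive noise, a standard model is the $K$ distribution, in which a Gaussian vector has a Gamma distributed power of shape $\nu$. Its Fisher information was studied by El Korso, Renaux and Forster \cite{EK} and by Abramovich, Besson and Johnson \cite{ABJ}. The latter authors showed that the information on the DoA is finite only for $\nu>1$, and that the CRB is the same whether or not the noise covariance is known. Later work gave a modified CRB for a mixture with Gaussian noise \cite{BAJ}. Two questions arise from \cite{ABJ}. When $\nu\le1$ and the CRB is zero, is there a positive bound to replace it? When $\nu>1$, how much can be gained from a Barankin-type bound?

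We use the model of \cite{ABJ}. The primary and secondary snapshots are
\begin{equation}\label{model}
x_t=a(\phi)s_t+w_t\quad(1\le t\le T),\qquad y_j=w'_j\quad(1\le j\le T_s).
\end{equation}
The noise vectors in $\CC^M$, $M\ge2$, are independent copies of $\sqrt\tau\,z$, where $z\sim\CC\mathcal N(0,R)$, $R$ is positive definite, and $\tau$ is an independent Gamma variable of known shape $\nu$. The scale of $\tau$ is absorbed in $R$. The parameter is
\[
\theta=(\phi,s_1,\dots,s_T)\in\Theta=I\times(\CC\setminus\{0\})^T,
\]
where $I$ is a compact interval. We assume throughout that the array is \emph{unambiguous}: $a$ is smooth near $I$, and both $\{a(\phi),a'(\phi)\}$ and $\{a(\phi),a(\psi)\}$ are linearly independent for all $\phi\ne\psi$ in $I$. A half-wavelength uniform linear array with $I\subset(-\pi/2,\pi/2)$ is an example.

Fix an interior point $\theta_0=(\phi_0,s_0)$ and a covariance $R_0$. A real-valued estimator is unbiased if it is integrable with mean $\phi$ for every $\theta\in\Theta$. When $R$ is unknown, this is required for every $R$ as well. Define
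\[
V=\inf\{\operatorname{var}_{\theta_0,R_0}\hat\phi:\ \hat\phi\text{ unbiased}\},\qquad \inf\emptyset=\infty .
\]
Let $\Vl\ge V$ be the same infimum over unbiased estimators whose variance is bounded on compact parameter sets. Local boundedness is a standard condition for the Cram\'er-Rao inequality \cite{IH}. We show that both quantities undergo a transition at
\begin{equation}\label{nuc}
\nu_c=\frac{M-1}{2}-\frac1{4T}.
\end{equation}
For known $R$ and $\nu\le\nu_c$, $V$ is zero and $\Vl$ is determined by finitely many derivatives at $\theta_0$. Both statements are false for $\nu>\nu_c$. In particular, for $M\ge6$, $\nu\le2$ and known $R$, \emph{the CRB of \cite{ABJ} cannot be improved at all}.

The reason is that, for small $\nu$, the noise density has a strong peak at the origin. An estimator can then be altered in a very thin neighborhood of the set of noise-free data so as to change its mean at other parameters, at almost no cost in variance at $\theta_0$.

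The closest earlier results that we know are those of Akahira, Puri and Takeuchi. They found zero infima and sharp Bhattacharyya bounds in families whose support moves with the parameter \cite{APT,AT}. Takeuchi and Akahira \cite{TA} treated the removal of finitely many constraints whose likelihood ratios are not square integrable. Here the support is fixed and a continuum of constraints must be met exactly. Failure of square integrability does not decide the matter: every ratio $p_\theta/p_{\theta_0}$ with $\theta\ne\theta_0$ has infinite second moment for $\nu\le M/2$, whereas the collapse stops at $\nu_c$. Our cut-off and energy arguments are adapted from the theory of Bessel capacities \cite{AH}. Debiasing by inverting a known noise is classical, see \cite{Cal} for Laplace noise, and our use of a secondary snapshot resembles simulation-extrapolation \cite{CS}. The nonexistence argument for large $\nu$ is of the kind used in \cite{LB}.

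Section~\ref{sec:local} derives the local bounds. Section~\ref{sec:global} states and proves the main result. Section~\ref{sec:ex} applies it to the array studied in \cite{ABJ}, and Section~\ref{sec:conc} concludes.

\section{Cram\'er-Rao and Bhattacharyya bounds}\label{sec:local}

\subsection{Data model}

Identify $\CC^M$ with $\RR^n$, $n=2M$. The noise has characteristic function $(1+\xi^{\mathsf T}\Sigma\xi)^{-\nu}$, where $\Sigma$ is proportional to the real form of $R$. A complex linear change of coordinates preserves the assumptions on $a$, so we may take $\Sigma$ to be the identity when $R=R_0$. The noise density is then
\[
G(x)=c\,|x|^{\nu-M}K_{M-\nu}(|x|),
\]
which is positive and decreasing in $|x|$. The asymptotics of $K_\mu$ and the identity $(z^{-\mu}K_\mu)'=-z^{-\mu}K_{\mu+1}$ give
\begin{equation}\label{tail}
G(x)\asymp|x|^{\nu-M-1/2}e^{-|x|}\qquad(|x|\ge1)
\end{equation}
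and, when $\nu<M$,
\begin{equation}\label{peak}
G(x)\asymp|x|^{2\nu-n}\quad(|x|\le1),\qquad
|\partial^\eta G(x)|\le C_\eta(1+|x|^{-|\eta|})G(x)\quad(x\neq0).
\end{equation}
Here $\asymp$ means equality up to positive constant factors. We assume $\nu<M$ in all the propositions below.

Write $X=(x_1,\dots,x_T)$, $m_t=a(\phi)s_t$, $\mm(\theta)=(m_1,\dots,m_T)$ and $p_\theta(X)=\prod_tG(x_t-m_t)$. A subscript $0$ denotes the value at $\theta_0$. Norms and inner products without a subscript are those of $L^2(p_0)$. The set of noise-free data is the closed set
\[
\cM=\{\mm(\phi,s):\phi\in I,\ s\in\CC^T\}.
\]
Since the array is unambiguous, $\phi\mapsto\CC a(\phi)$ embeds $I$ in complex projective space, and $(\phi,s_t)\mapsto m_t$ is an embedding for $s_t\ne0$. Extending $\phi$ from the embedded curve gives a smooth function $\Phi$ on $\RR^n\setminus\{0\}$, homogeneous of degree zero, with $\Phi(a(\phi)s_t)=\phi$.

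Let $D=\prod_t(1-\Delta_{x_t})^\nu$, the Fourier multiplier with symbol $\prod_t(1+|\xi_t|^2)^\nu$. It is an automorphism of the Schwartz space, and for $R=R_0$,
\begin{equation}\label{deconv}
\E_\theta\{DF(X)\}=F(\mm(\theta)),\qquad F\in\Cc(\RR^{nT}).
\end{equation}

\subsection{Local bounds}

Let $k=\lceil\nu\rceil-1$, the largest integer below $\nu$. For $\gamma=(j,\alpha_1,\dots,\alpha_T)$, write $\partial^\gamma=\partial_\phi^j\prod_t\partial_{s_t}^{\alpha_t}$, where $\alpha_t$ is a multi-index for the real and imaginary parts of $s_t$. Put
\[
\cA_k=\{\gamma:\ j+|\alpha_t|\le k\text{ for every }t\},\qquad
L_\gamma=\frac{\partial^\gamma p_\theta}{p_\theta}\Big|_{\theta_0}.
\]
Thus the order is counted separately in each snapshot. For $\gamma\in\cA_k$, the derivative $\partial^\gamma p_\theta$ is a finite sum of products $\prod_t(\partial^{\eta_t}G)(x_t-m_t)$ with $|\eta_t|\le k$ and with coefficients smooth in $\theta$. Hence, near $\theta_0$,
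\begin{equation}\label{scorebound}
|\partial^\gamma p_\theta|\le C\,p_\theta\prod_t(1+|x_t-m_t|^{-k}).
\end{equation}
Because $k<\nu$, \eqref{peak} shows that $L_\gamma\in L^2(p_0)$.

\begin{prop}\label{p:diff}
If $\E_\theta h^2$ is bounded and $\E_\theta h$ is smooth near $\theta_0$, then $\langle h,L_\gamma\rangle=\partial^\gamma\E_\theta h\,|_{\theta_0}$ for all $\gamma\in\cA_k$.
\end{prop}

\begin{proof}
The vectors $a(\phi)s$ form a set of dimension $3<n$, so $p_\theta(X)$ is smooth in $\theta$ for almost every $X$. By integration by parts and Fubini's theorem, the distributional derivative $\partial^\gamma\E_\theta h$ is
\[
\int\big(h\sqrt{p_\theta}\big)\,\frac{\partial^\gamma p_\theta}{\sqrt{p_\theta}}\,dX .
\]
The first factor is bounded in $L^2(dX)$ and continuous in $\theta$ for almost every $X$, so it is weakly continuous. The second is a finite sum of translates of fixed $L^2(dX)$ functions with continuous coefficients, so it is strongly continuous. The integral is therefore continuous, and it equals the classical derivative at $\theta_0$.
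\end{proof}

Let $e_\gamma=\partial^\gamma(\phi-\phi_0)|_{\theta_0}$. The Bhattacharyya bound that we need is
\begin{equation}\label{Bk}
B_k=\min\{\|h\|^2:\ \langle h,L_\gamma\rangle=e_\gamma\text{ for all }\gamma\in\cA_k\}=e^{\mathsf T}\mathbf J^{-1}e,
\end{equation}
where $\mathbf J$ is the Gram matrix of the $L_\gamma$. This matrix is invertible. Indeed, by \eqref{deconv} and Proposition~\ref{p:diff},
\begin{equation}\label{jets}
\langle DF,L_\gamma\rangle=\partial^\gamma(F\circ\mm)(\theta_0),
\end{equation}
and the right sides can be prescribed arbitrarily because $\mm$ is an immersion. We denote the minimizer in \eqref{Bk} by $h_*$. It is a linear combination of the $L_\gamma$. For known $R$, Proposition~\ref{p:diff} gives
\begin{equation}\label{easy}
\Vl\ge B_k .
\end{equation}

For $\nu>1$, let $\CRB$ be the $(\phi,\phi)$ entry of the inverse Fisher matrix for $\theta$, which is the bound of \cite{ABJ}. For $\nu\le1$, put $\CRB=0$.

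\begin{prop}\label{p:values}
If $\nu\le2$, then $B_k=\CRB$. If $\nu>2$, then $B_k>\CRB$. If $\nu>1$ and $s_0=\lambda\bar s$ with $\bar s$ fixed, then $B_k\asymp\lambda^{-2k}$ as $\lambda\to0$.
\end{prop}

\begin{proof}
For $k=0$ the only constraint is $\E_{\theta_0}h=0$, so $B_0=0$. For $k\ge1$, let $h_1$ be the combination of first-order scores that meets the first-order constraints. Then $\|h_1\|^2=\CRB$. If $k=1$, the other $L_\gamma$ are the constant $1$ and products of waveform scores from two or more distinct snapshots. They are orthogonal to $h_1$, which is a sum of centered functions of single snapshots. Hence $B_1=\CRB$.

Next put $s=(1+\epsilon)s_0$. For $1\le i\le k$, the functional
\[
f\longmapsto\partial_\epsilon^{\,i-1}\big[(1+\epsilon)^{-1}\partial_\phi f\big]_{\epsilon=0,\ \phi=\phi_0}
\]
is a combination of derivatives in $\cA_k$. Apply it to $p_\theta$ and to $\phi-\phi_0$. The constraints in \eqref{Bk} give
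\[
\langle h_*,S_i\rangle=(-1)^{i-1}(i-1)!,\qquad
S_i=\frac{\nabla_{\mm}^i\,p\,[\mm_0,\dots,\mm_0,\partial_\phi\mm]}{p}\Big|_{\theta_0}.
\]
The function $S_2$ is even in $X-\mm_0$ and $h_1$ is odd. Bessel's inequality thus gives $B_k\ge\CRB+\|S_2\|^{-2}$ for $k\ge2$. Also, $\|S_k\|$ is proportional to $\lambda^k$, so $B_k\ge c\lambda^{-2k}$.

For the reverse inequality, let $f$ be the Taylor polynomial of order $k$ of $\Phi-\phi_0$ at $m_{0,1}$, multiplied by a fixed cut-off centered at that point. By homogeneity, its coefficients are $O(\lambda^{-k})$. The function $(1-\Delta)^\nu f(x_1)$ is therefore bounded by $C\lambda^{-k}$. Its mean is $f(a(\phi)s_1)$, so it satisfies the constraints by Proposition~\ref{p:diff}.
\end{proof}

\section{Barankin bounds in $K$-distributed noise}\label{sec:global}

\subsection{Main result}

\begin{theorem}\label{main}
Consider \eqref{model} with an unambiguous array, $M\ge2$, $T\ge1$, known $\nu$, and any interior $\theta_0\in\Theta$. Suppose first that $R$ is known.
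\begin{enumerate}
\item[(i)] If $\nu\le\nu_c$, then $\Vl=B_k$ and $V=0$. The value $V=0$ is approached by estimators that have finite variance at every parameter.
\item[(ii)] If $\nu_c<\nu\le M/2$, then $\Vl\ge V>B_k$. Both are finite if $\nu<M/2$.
\item[(iii)] If $\nu>M/2$, then $\Vl=V=\infty$.
\end{enumerate}
If $R$ is unknown and $T_s\ge T$, the same statements hold with one change: for $1<\nu\le\nu_c$, the equality $\Vl=B_k$ is replaced by $\Vl\ge B_k$ and $\lim_{T_s\to\infty}\Vl=B_k$.
\end{theorem}

Together with Proposition~\ref{p:values}, this gives the following.

\begin{cor}\label{cor}
Let $R$ be known. Then $\Vl=\CRB$ if and only if $\nu\le\min(2,\nu_c)$. For $1<\nu\le\nu_c$, when a fixed waveform is scaled to zero, $\Vl$ is of exact order $\mathrm{SNR}^{-(\lceil\nu\rceil-1)}$.
\end{cor}

For $1<\nu\le\nu_c$, part (i) provides unbiased estimators that have finite variance everywhere and beat the CRB at $\theta_0$ by any prescribed factor. This is compatible with the validity of the Cram\'er-Rao inequality at almost every parameter \cite{SW}.

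Integrating out the secondary data under $R_0$ turns an unbiased estimator for unknown $R$ into one for known $R$, without increasing its variance at any $\theta$. We therefore construct estimators for unknown $R$, and prove lower bounds for known $R$ and functions of $X$ alone.

\subsection{Unbiased estimation using secondary data}

The operator $D$ depends on the covariance. We replace it by an operator that depends on one noise-only snapshot $y$. Let $q=\lfloor\nu\rfloor$, let $(\cdot)_j$ be the rising factorial, and put $c_\nu=\Gamma(\nu)/[\Gamma(-\nu)\Gamma(2\nu)]$, which is zero for integer $\nu$. With $f_j=(y\cdot\nabla)^{2j}f(x)/(2j)!$, define
\begin{equation}\label{Dy}
\begin{split}
D_yf(x)={}&\sum_{j=0}^q\frac{(-\nu)_j}{(\nu)_j}f_j\\
&+c_\nu\int_0^1\Big[\frac{f(x+\sqrt u\,y)+f(x-\sqrt u\,y)}2-\sum_{j=0}^qu^jf_j\Big]\frac{(1-u)^{2\nu-1}}{u^{\nu+1}}\,du .
\end{split}
\end{equation}
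For $\nu=1$, this is simply $f-\frac12(y\cdot\nabla)^2f$. Taylor's theorem shows that the integral converges and that
\begin{equation}\label{pointwise}
|D_yf(x)|\le C(1+|y|)^{2q+2}\max_{|\eta|\le2q+2}\ \sup_{[x-y,\,x+y]}|\partial^\eta f| .
\end{equation}
For functions of $X$, let $D_Y=\prod_{t\le T}D_{y_t}$, where $D_{y_t}$ acts on $x_t$.

\begin{prop}\label{p:invert}
The operator $D_y$ is a Fourier multiplier with symbol $g(y\cdot\xi)$, where $|g(z)|\le C(1+|z|)^{2\nu}$. For every $\Sigma$,
\[
\E\,g(y\cdot\xi)=(1+\xi^{\mathsf T}\Sigma\xi)^\nu .
\]
Consequently, $\E_{\theta,R}\{D_YF(X)\}=F(\mm(\theta))$ for all $F\in\Cc(\RR^{nT})$, $\theta$ and $R$. Under $R_0$, the conditional mean of $D_YF(X)$ given $X$ is $DF(X)$.
\end{prop}

\begin{proof}
Apply \eqref{Dy} to $e^{i\xi\cdot x}$ and put $z=y\cdot\xi$. The bracket becomes a Taylor remainder of $\cos(z\sqrt u)$. The Beta integral gives
\[
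g(z)=\sum_{j\ge0}\frac{(-\nu)_j}{(\nu)_j}\,\frac{(-z^2)^j}{(2j)!}.
\]
For integer $\nu$, this is a polynomial of degree $2\nu$. Otherwise $q<\nu<q+1$, and the remainder is at most $C\min\{(uz^2)^{q+1},(uz^2)^q\}$. Its integral over $u\le\frac12$ is $O(|z|^{2\nu})$, by the substitution $v=uz^2$. The other terms are $O(1+|z|^{2q})$. This proves the bound on $g$.

Put $\sigma^2=\xi^{\mathsf T}\Sigma\xi$. The variable $y\cdot\xi$ has the law of $\sigma\sqrt{2\tau}Z$, with $Z$ standard normal and $\tau$ Gamma of shape $\nu$ and unit scale. Its moment of order $2j$ is $\sigma^{2j}(\nu)_j(2j)!/j!$. For $\sigma<1$, termwise integration is absolutely convergent and gives
\[
\E\,g(y\cdot\xi)=\sum_{j\ge0}(-\nu)_j\frac{(-\sigma^2)^j}{j!}=(1+\sigma^2)^\nu .
\]
The left side equals $\Gamma(\nu)^{-1}\sigma^{-2\nu}\int_0^\infty\E\{g(\sqrt{2v}Z)\}\,v^{\nu-1}e^{-v/\sigma^2}dv$. This is analytic in $\sigma>0$ because $g$ has polynomial growth, so the identity holds for all $\sigma$. The last assertions follow by Fourier inversion and independence.
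\end{proof}

To control variances for all $R$ at once, set $W(y)=|y|^{2\nu-n}e^{-\sqrt{|y|}}$ and $v_m(x)=1+|x-m|^{2\nu-n}$. Define
\begin{align*}
N_m(f)^2&=\iint|D_yf(x)|^2\,v_m(x)W(y)\,dx\,dy,\\
N_{\mm}(F)^2&=\iint|D_YF(X)|^2\prod_tv_{m_t}(x_t)W(y_t)\,dX\,dY .
\end{align*}
The weight $W$ has all moments. By \eqref{tail} and \eqref{peak}, the noise density for any $R$ is at most a constant times $W$, and $W\le v_0$. Hence
\begin{equation}\label{dom}
\E_{\theta,R}|D_YF(X)|^2\le C_R\,N_{\mm(\theta)}(F)^2,
\end{equation}
with $C_R$ locally bounded in $R$. Below, $H^\sigma$ is the usual $L^2$ Sobolev space, and $\kappa>2\nu+n/2$ is a fixed integer.

\begin{prop}\label{p:norms}
For $f\in\Cc(\RR^n)$ and $m\in\RR^n$,
\begin{align}
\|f\|_{H^{2\nu}}&\le C\,N_m(f),\label{na}\\
N_m(f)&\le C_d\,\|f\|_{H^{2\nu}}&&\text{if }\operatorname{dist}(m,\operatorname{supp}f)\ge d>0,\label{nb}\\
N_m(f)&\le C\,r^{-\nu}\|f(m+r\,\cdot)\|_{H^\kappa}&&\text{if }0<r\le1.\label{nc}
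\end{align}
The constants do not depend on $f$, $m$ or $r$.
\end{prop}

\begin{proof}
We have $(1-\Delta)^\nu f=\int D_yf\,G(y)\,dy$. Jensen's inequality, $G\le CW$ and $v_m\ge1$ give \eqref{na}.

For \eqref{nb}, the weight $v_m$ is bounded on $|x-m|\ge d/2$, and Plancherel's theorem handles this region. If $|x-m|<d/2$, then $f$ vanishes within distance $d/2$ of $x$. All the $f_j$ in \eqref{Dy} are then zero, and a change of variables gives
\[
\int|f(x\pm\sqrt u\,y)|^2W(y)\,dy\le C_d\,u^{-\nu}\exp\big(-\sqrt{d/2}\;u^{-1/4}\big)\,\|f\|_{L^2(dx)}^2 .
\]
Minkowski's inequality in $u$ yields $\int|D_yf(x)|^2W(y)\,dy\le C_d\|f\|_{L^2(dx)}^2$. Since $v_m$ is locally integrable, \eqref{nb} follows.

For \eqref{nc}, let $A=Cr^{-2\nu}(1+|y|)^{2\nu}\|f(m+r\,\cdot)\|_{H^\kappa}$. By scaling and the bound on $g$, we have $\sup_x|D_yf|\le A$ and $\int|D_yf|^2dx\le r^nA^2$. Use the first bound on $|x-m|\le r$, where $v_m$ has integral $O(r^{2\nu})$. Use the second outside, where $v_m\le2r^{2\nu-n}$. Each region contributes $O(r^{2\nu}A^2)$, and we integrate in $y$.
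\end{proof}

These inequalities may be applied \emph{one snapshot at a time} to $F\in\Cc(\RR^{nT})$. Indeed, each norm above is a weighted $L^2$ norm of a Fourier multiplier applied to $f$. Multipliers in the other variables commute with it and do not enlarge the support in $x_t$. We can therefore freeze the other variables, apply the inequality, and integrate. For example, \eqref{nc} with $r=1$ shows that $N_{\mm}(F)$ is bounded uniformly in $\mm$.

Now choose $\omega\in\Cc(\RR^n\setminus\{0\})$ such that the functions $\omega_j(x)=\omega(2^jx)$, $j\in\mathbb Z$, sum to $1$ for $x\ne0$.

\begin{prop}\label{p:exist}
Let $\nu<M/2$, and let $f$ be smooth on $\RR^n\setminus\{0\}$ and homogeneous of degree zero. Then $\sum_j\big(\E_{\theta,R}|D_{y_t}(\omega_jf)(x_t)|^2\big)^{1/2}$ converges uniformly on compact parameter sets. In particular,
\[
\hat\phi=\sum_{j\in\mathbb Z}D_{y_1}(\omega_j\Phi)(x_1)
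\]
is unbiased for every $\theta$ and $R$ and has locally bounded variance. It uses one primary and one secondary snapshot.
\end{prop}

\begin{proof}
As $j\to+\infty$, the support of $\omega_j$ shrinks to $0$ and stays away from $m_t$. By \eqref{nb}, the $j$th term is at most $C\|\omega_jf\|_{H^{2\nu}}\le C2^{j(2\nu-M)}$. For $j\le0$, the derivatives of $\omega_jf$ are uniformly bounded. By \eqref{pointwise}, $|D_y(\omega_jf)(x)|$ is at most $C(1+|y|)^{2q+2}$, and it vanishes unless $|x|+|y|\ge c2^{-j}$. These terms are summable because the noise has all moments. Finally, the mean of $\hat\phi$ is $\sum_j(\omega_j\Phi)(m_1)=\phi$.
\end{proof}

All the laws in \eqref{model} are equivalent to Lebesgue measure. A series that converges absolutely in $L^2$ under each of them thus converges almost everywhere and defines a single estimator.

Proposition~\ref{p:exist} proves the finiteness claim in Theorem~\ref{main}(ii). It also reduces part (i) to compactly supported functions. Expand $\Phi(x_1)-\phi_0$ as the sum over $(j_1,\dots,j_T)\in\mathbb Z^T$ of
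\[
(\Phi(x_1)-\phi_0)\prod_t\omega_{j_t}(x_t).
\]
After $D_Y$ is applied, the $L^2$ norms factor over $t$, so they are locally uniformly summable. Given $\varepsilon>0$, let $F_\varepsilon\in\Cc(\RR^{nT})$ be a sufficiently large finite partial sum. Let $h_\varepsilon$ be the sum of $D_Y$ applied to the other terms. Then $h_\varepsilon$ has locally bounded second moment, and
\begin{equation}\label{reduce}
\begin{gathered}
\E_{\theta,R}h_\varepsilon+F_\varepsilon(\mm(\theta))=\phi-\phi_0\quad\text{for all }\theta,R,\qquad
\E_{\theta_0,R_0}h_\varepsilon^2<\varepsilon^2,\\
F_\varepsilon(\mm(\theta))=\phi-\phi_0\quad\text{near }\theta_0 .
\end{gathered}
\end{equation}

\subsection{Removal of the bias when $\nu\le\nu_c$}

Write $N=N_{\mm_0}$. The mean of $D_YF$ depends only on the values of $F$ on $\cM$, so we are free to change $F$ elsewhere.

We use the following standard cut-offs. Let $Z$ be a compact subset of a Euclidean space whose $r$-neighborhood has volume $O(r^c)$. Mollifying the indicator of its $2r$-neighborhood gives a function $\chi_r$ that equals $1$ within distance $r$ of $Z$, vanishes beyond distance $3r$, and satisfies $|\partial^\eta\chi_r|\le C_\eta r^{-|\eta|}$. For $f\in\Cc$ and $\sigma\ge0$,
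\begin{equation}\label{thin}
\|\chi_rf\|_{H^\sigma}\le C\,r^{c/2-\sigma}\qquad(0<r\le1).
\end{equation}
This follows from Leibniz's rule for integer $\sigma$, and from interpolation otherwise. The constant depends on $f$ only through bounds on finitely many derivatives.

\begin{prop}\label{p:remove}
Let $\nu\le\nu_c$, let $U\subset\RR^{nT}$ be open, and let $F\in\Cc(U)$ vanish near $\mm_0$. For every $\varepsilon>0$ there is $\tilde F\in\Cc(U)$ with $\tilde F=F$ on $\cM$ and $N(\tilde F)<\varepsilon$.
\end{prop}

\begin{proof}
The sets $\{x_t\ne m_{0,t}\}$ cover $\operatorname{supp}F$. By a partition of unity, we may assume that the support lies in one of them.

Let $\Pi=\CC a(\phi_0)$, a plane of real codimension $n-2$. Take $\chi_r(x_t)$ as above, for the intersection of $\Pi$ with a closed ball that contains the projection of $\operatorname{supp}F$. Apply \eqref{nb} in $x_t$, and \eqref{nc} with unit scale in the other variables. By \eqref{thin},
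\[
N(\chi_rF)\le C\,r^{M-1-2\nu}.
\]
The exponent is positive, so we can fix $r$ with $N(\chi_rF)<\varepsilon/2$.

Put $F_1=(1-\chi_r)F$ and $Z=\cM\cap\operatorname{supp}F_1$. At a point of $Z$ we have $x_t\notin\Pi$, so $\phi\ne\phi_0$. Since the array is unambiguous, it follows that $x_u\ne m_{0,u}$ for \emph{every} $u$. By compactness, a neighborhood of $Z$ is at positive distance from all the sets $\{x_u=m_{0,u}\}$. For $f$ supported in this neighborhood, \eqref{nb} applies in every variable and gives
\[
N(f)\le C\|f\|_{H^{2\nu T}(\RR^{nT})}.
\]
The set $Z$ lies in the smooth image of a compact subset of $\RR^{2T+1}$. Its cut-offs $\tilde\chi_\rho$ therefore satisfy \eqref{thin} with $c=nT-2T-1=4T\nu_c$, so that
\[
\|\tilde\chi_\rho F_1\|_{H^{2\nu T}}\le C\rho^{2T(\nu_c-\nu)},\qquad \tilde\chi_\rho F_1=F_1\ \text{ on }\cM .
\]
If $\nu<\nu_c$, these norms tend to zero with $\rho$. If $\nu=\nu_c$, the functions are bounded in $H^{2\nu T}$ and tend to zero in $L^2(dX)$. They then tend weakly to zero in $H^{2\nu T}$, and by Mazur's lemma suitable convex combinations tend to zero in norm. In both cases we obtain $F_2\in\Cc(U)$ with $F_2=F_1$ on $\cM$ and $N(F_2)<\varepsilon/2$. Take $\tilde F=\chi_rF+F_2$.
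\end{proof}

The next result shows that the derivatives in $\cA_k$ are the only obstruction at $\theta_0$.

\begin{prop}\label{p:jets}
Let $\nu\le\nu_c$, and let $F\in\Cc(\RR^{nT})$ satisfy $\partial^\gamma(F\circ\mm)(\theta_0)=0$ for all $\gamma\in\cA_k$. For every $\varepsilon>0$ there is $\tilde F\in\Cc(\RR^{nT})$ with $\tilde F=F$ on $\cM$ and $N(\tilde F)<\varepsilon$.
\end{prop}

\begin{proof}
Every monomial in $\theta-\theta_0$ whose index is outside $\cA_k$ is divisible, for some $t$, by a monomial of degree $k+1$ in $(\phi-\phi_0,s_t-s_{0,t})$. This includes all monomials of degree $kT+1$. By Taylor's theorem, $F\circ\mm$ is therefore, near $\theta_0$, a finite sum of these monomials of degree $k+1$ with smooth coefficients.

The coordinates $(\phi,s_t)$ extend to smooth functions of $x_t$ alone near $m_{0,t}$. The coefficients extend to smooth functions of $X$ near $\mm_0$. Thus, for a cut-off $\zeta$ with small support and equal to $1$ near $\mm_0$,
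\[
F=(1-\zeta)F+\sum_iF_i\quad\text{on }\cM,
\]
where each $F_i\in\Cc$ vanishes to order $k+1$ on some set $\{x_t=m_{0,t}\}$. Proposition~\ref{p:remove} applies to $(1-\zeta)F$, so it remains to treat one $F_i$.

Let $\chi\in\Cc(\RR^n)$ equal $1$ near $0$, and put $F_{i,r}=\chi((x_t-m_{0,t})/r)F_i$. After $x_t$ is rescaled as in \eqref{nc}, this function has fixed compact support and each of its derivatives is $O(r^{k+1})$. Hence
\[
N(F_{i,r})\le C\,r^{k+1-\nu}.
\]
If $\nu$ is not an integer, this tends to zero. If $\nu=k+1$, then $D_Y$ is a differential operator, so $D_YF_{i,r}\to0$ almost everywhere. These functions are bounded in the weighted $L^2$ space defining $N$, and so converge weakly to zero there. By Mazur's lemma, in either case some convex combination $\bar F_i$ of the $F_{i,r}$ has $N(\bar F_i)$ as small as we wish. The difference $F_i-\bar F_i$ vanishes near $\mm_0$, and Proposition~\ref{p:remove} applies to it.
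\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
\emph{The value of $\Vl$.} The lower bound is \eqref{easy}. For the upper bound, $D(\Cc)$ is dense in the Schwartz space and hence in $L^2(p_0)$. Choose $F_*\in\Cc$ with $\|DF_*-h_*\|<\varepsilon$. By \eqref{jets}, we can add small multiples of finitely many fixed functions, and so arrange that $DF_*$ also satisfies the constraints in \eqref{Bk} exactly.

By \eqref{reduce}, Proposition~\ref{p:jets} now applies to $F_\varepsilon-F_*$. Let $\tilde F$ be the resulting function, and set
\begin{equation}\label{best}
\hat\phi=\phi_0+D_YF_*+D_Y\tilde F+h_\varepsilon .
\end{equation}
This estimator is unbiased for all $\theta$ and $R$, and its variance is locally bounded. Under $R_0$, its conditional mean given $X$ is within $C\varepsilon$ of $\phi_0+h_*$ in $L^2(p_0)$, with $C$ independent of $\varepsilon$. For known $R$, this conditional mean is itself an estimator, which proves $\Vl=B_k$.

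Suppose that $R$ is unknown. If $\nu\le1$, then $h_*=0$ and we take $F_*=0$, so \eqref{best} has variance $O(\varepsilon^2)$. If $\nu>1$, average \eqref{best} over $\lfloor T_s/T\rfloor$ disjoint blocks of secondary data. For fixed $\varepsilon$, the variance of the average tends to that of the conditional mean as $T_s\to\infty$. Then let $\varepsilon\to0$.

\emph{The value of $V$.} Take a locally finite smooth partition of unity $(\zeta_j)_{j\ge0}$ on $\RR^{nT}\setminus\{\mm_0\}$. We require that every $\zeta_j$ vanish near $\mm_0$, and that for $j\ge1$ it be supported in $U_j=\{|X-\mm_0|<2^{-j}\}$. Put $U_0=\RR^{nT}$. Proposition~\ref{p:remove} gives $\tilde F_j\in\Cc(U_j)$ with
\[
\tilde F_j=\zeta_jF_\varepsilon\ \text{ on }\cM,\qquad N(\tilde F_j)<2^{-j}\varepsilon .
\]
Fix any $\theta$. For each $t$, either $m_t=m_{0,t}$, or $m_t$ stays at a fixed positive distance from the projection of $U_j$ for all large $j$. In the variables of the second kind, apply \eqref{nb} at $m_t$ and then \eqref{na} at $m_{0,t}$. This gives
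\[
N_{\mm(\theta)}(\tilde F_j)\le C_\theta\,N(\tilde F_j)\qquad\text{for all large }j .
\]
By \eqref{dom}, the series $\sum_jD_Y\tilde F_j$ converges absolutely in $L^2$ under every $(\theta,R)$. Its mean is $\sum_j(\zeta_jF_\varepsilon)(\mm(\theta))=F_\varepsilon(\mm(\theta))$. This also holds at $\theta_0$, where both sides vanish. Therefore
\[
\hat\phi=\phi_0+h_\varepsilon+\sum_jD_Y\tilde F_j
\]
is unbiased, has finite variance everywhere, and has variance $O(\varepsilon^2)$ at $(\theta_0,R_0)$.
\end{proof}

\subsection{Lower bounds when $\nu>\nu_c$}

For $\nu\le M/2$, \eqref{peak} shows that no ratio $p_\theta/p_0$ with $\theta\ne\theta_0$ is square integrable. Above $\nu_c$, however, averages of these ratios are. For a bounded function $\mu$ with compact support in the interior of $\Theta$, put
\[
\ell_\mu=\frac1{p_0}\int p_\theta\,\mu(\theta)\,d\theta .
\]
Let $\mu_r$ be a fixed smooth probability density supported in the unit ball of $\RR^{2T+1}$, rescaled to the ball of radius $r$ about $\theta_0$.

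\begin{prop}\label{p:energy}
Let $\nu_c<\nu\le M/2$. Then every $\ell_\mu$ belongs to $L^2(p_0)$. For $\gamma\in\cA_k$,
\[
(-1)^{|\gamma|}\,\ell_{\partial^\gamma\mu_r}\longrightarrow L_\gamma\quad\text{in }L^2(p_0)\text{ as }r\to0 .
\]
\end{prop}

\begin{proof}
The assumption says that $0\le n-4\nu<2+1/T$. Fix $b$ with $n-4\nu<b<2+1/T$. For $z,z'$ in a fixed ball $\mathcal B$, splitting the integral at distance $2|z-z'|$ from $z$ gives
\begin{equation}\label{riesz}
\int_{\mathcal B}|x-z|^{2\nu-n}|x-z'|^{2\nu-n}dx\le C|z-z'|^{-b}.
\end{equation}
On compact subsets of $\Theta$, the embedding property gives $|m_t-m_t'|\ge c(|\phi-\phi'|+|s_t-s_t'|)$. With $\delta=bT/(2T+1)<1$, it follows that
\begin{equation}\label{split}
|m_t-m_t'|^{-b}\le C\,|\phi-\phi'|^{-\delta/T}\,|s_t-s_t'|^{-2\delta}.
\end{equation}
The product of the right sides over any set of snapshots is locally integrable in $(\theta,\theta')$.

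By Tonelli's theorem,
\[
\|\ell_{|\mu|}\|^2=\iint\prod_t\Big[\int\frac{G(x-m_t)G(x-m_t')}{G(x-m_{0,t})}\,dx\Big]\,|\mu(\theta)\mu(\theta')|\,d\theta\,d\theta' .
\]
Each bracket is at most $C|m_t-m_t'|^{-b}$. On a large ball this follows from \eqref{riesz}, since $1/G$ is locally bounded. Outside the ball it follows from \eqref{tail}. The first assertion is now a consequence of \eqref{split}.

For the second, choose $L$ such that $|m_t-m_{0,t}|\le Lr$ whenever $|\theta-\theta_0|\le r$ and $r$ is small. For almost every $X$, the function under study equals
\[
\ell=p_0^{-1}\int(\partial^\gamma p_\theta)\,\mu_r\,d\theta,
\]
and it tends to $L_\gamma$. Partition the sample space according to the set
\[
J=\{t:\ |x_t-m_{0,t}|\le2Lr\}.
\]
For $t\notin J$ and $|\eta|\le k$, \eqref{tail} and \eqref{peak} give
\[
|\partial^\eta G(x_t-m_t)|\le C\,(1+|x_t-m_{0,t}|^{-k})\,G(x_t-m_{0,t}).
\]
By dominated convergence, $\ell\,1_{\{J=\emptyset\}}\to L_\gamma$ in $L^2(p_0)$.

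On a region with $J\ne\emptyset$, move the derivatives in $\phi$ and in $s_t$, $t\in J$, back onto $\mu_r$. Their total order is $j+\sum_{t\in J}|\alpha_t|\le k|J|$. Hence
\[
|\ell|\le C\,r^{-k|J|}\prod_{t\notin J}(1+|x_t-m_{0,t}|^{-k})\;
\frac1{r^{2T+1}}\int_{|\theta-\theta_0|\le r}\ \prod_{t\in J}\frac{G(x_t-m_t)}{G(x_t-m_{0,t})}\,d\theta .
\]
Square this and integrate against $p_0$ over the region. Each $t\notin J$ contributes a constant, because $k<\nu$. By \eqref{peak} and the rescaled form of \eqref{riesz}, each $t\in J$ contributes
\[
\int_{|x-m_{0,t}|\le2Lr}\frac{G(x-m_t)G(x-m_t')}{G(x-m_{0,t})}\,dx\le C\,r^{2\nu}\Big(\frac{|m_t-m_t'|}r\Big)^{-b}.
\]
By \eqref{split} and scaling, the product of the last factors has a bounded average over $\theta$ and $\theta'$. The region thus contributes $O(r^{2(\nu-k)|J|})$ to $\|\ell\|^2$, and this tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
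Let $\mathcal C$ be the set of $h\in L^2(p_0)$ such that
\[
\langle h,\ell_\mu\rangle=\int(\phi-\phi_0)\,\mu\,d\theta
\]
for every smooth $\mu$ with compact support in the interior of $\Theta$. By Proposition~\ref{p:energy}, $\mathcal C$ is closed and its elements satisfy the constraints in \eqref{Bk}. Since $\ell_{|\mu|}\in L^2(p_0)$, Fubini's theorem shows that $\mathcal C$ contains $\hat\phi-\phi_0$ for every unbiased $\hat\phi$ with finite variance at $\theta_0$. For $h\in\mathcal C$, orthogonality gives
\[
\|h\|^2=B_k+\|h-h_*\|^2\ge B_k+\operatorname{dist}(h_*,\mathcal C)^2 .
\]
It remains to show that $h_*\notin\mathcal C$.

By \eqref{scorebound}, $|h_*|\le C\prod_t(1+|x_t-m_{0,t}|^{-k})$. As $m\to0$, $G(\cdot-m)$ tends to $G$ in $L^1(dx)$, and uniformly near $m_{0,t}\ne0$. It therefore also converges in $L^1$ with the weight $1+|x-m_{0,t}|^{-k}$. Consequently, as $s\to0$, $\E_\theta h_*$ tends to a constant, uniformly in $\phi$. Membership in $\mathcal C$ would force $\E_\theta h_*=\phi-\phi_0$ for almost every $\theta$, which is impossible. Finiteness for $\nu<M/2$ was shown in Proposition~\ref{p:exist}.
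\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(iii)]
For any $\nu>M/2$, the function $(1+|\xi|^2)^{-\nu}$ is square integrable, so $G\in L^2(dx)$. The map $m\mapsto G(\cdot-m)/G(\cdot-m_{0,t})$ is then continuous into $L^2(G(\cdot-m_{0,t}))$. On a large ball this is continuity of translation, and outside the ball it follows from \eqref{tail} by dominated convergence. The mean of every $h\in L^2(p_0)$ is thus a continuous function of $\mm\in\RR^{nT}$. Letting $s\to0$ with two different values of $\phi$ shows that $h$ cannot be unbiased.
\end{proof}

\section{Application to a 16-element array}\label{sec:ex}

The simulations in \cite{ABJ} use a uniform linear array with $M=16$, so that $7.25\le\nu_c<7.5$. For known $R$ and the shapes considered there, Theorem~\ref{main} and Corollary~\ref{cor} give the following exact values. They hold for every $T$ and every SNR.

\begin{center}
\begin{tabular}{lccc}
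\hline
Shape $\nu$ & Fisher information & $\Vl$ & $V$\\
\hline
$0.1,\ 0.2,\ 0.5,\ 0.9$ & infinite & $0$ & $0$\\
$1.1,\ 1.5,\ 2$ & finite & $\CRB$ & $0$\\
$10$ & finite & $\infty$ & $\infty$\\
\hline
\end{tabular}
\end{center}

In the first row, \cite{ABJ} gives a positive lower estimate for the error of the approximate maximum likelihood estimator. No positive pointwise bound of that kind extends to all unbiased estimators, even to those with locally bounded variance. In the second row, no bound valid for this class can rise above the CRB at low SNR. This applies to bounds built from test points, from higher derivatives, or from integral transforms of the likelihood ratio. In the last row, the waveforms arbitrarily close to zero rule out unbiased estimation with finite variance.

\section{Conclusions}\label{sec:conc}

For one source in $K$-distributed noise of known shape and covariance, we found exactly when the CRB is the greatest lower bound for unbiased estimators with locally bounded variance. The condition is $\nu\le\min(2,\nu_c)$, with $\nu_c=(M-1)/2-1/(4T)$. Up to and including $\nu_c$, the greatest lower bound is a finite-order Bhattacharyya bound, and it drops to zero if local boundedness is not required. Beyond $\nu_c$, neither collapse occurs. The same threshold holds with unknown covariance and at least $T$ secondary snapshots.

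As always with Barankin bounds, the estimators that approach the infimum depend on $\theta_0$. Our results limit what can be proved from unbiasedness at one parameter value. They do not exclude positive Bayesian or minimax bounds, or a threshold effect for maximum likelihood. We have not determined the values of $V$ and $\Vl$ for $\nu_c<\nu\le M/2$, their finiteness at $\nu=M/2$, or the value of $\Vl$ for unknown $R$ and finite $T_s$ when $1<\nu\le\nu_c$.

\end{document}
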